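# The Kernel Nonconformity Score Is a Fractional Mahalanobis Distance in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multivariate Kernel Score (MKS) of Meyer and Xu is a Gaussian process posterior variance, designed to give conformal regions smaller than the Mahalanobis ellipsoid. We determine its region as the dimension $d$ grows, for residuals made of independent blocks of bounded size. With the RBF kernel, the median heuristic and $T=\exp(d^b)$ residuals, $0<b<1$, the score is asymptotically an increasing function of $x^\top\Sigma^{-b}x$, where $\Sigma$ is the residual covariance. It ignores all non-Gaussian structure and corrects anisotropy only to the power $\log\log T/\log d$. We obtain the exact volume exponent for every polynomial lengthscale off a critical line, across which the region turns from an ellipsoid into a union of balls. In these regimes no tuning improves on the volume exponent of the Mahalanobis ellipsoid. For anisotropic residuals, including Gaussian ones, the default region is exponentially larger.

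## 1 Introduction

Split conformal prediction turns any nonconformity score into a region with guaranteed coverage [1]. Scores are therefore compared by the volume of their regions. For responses in $\mathbb R^d$, the standard baseline is the Mahalanobis ellipsoid [2]. It needs only a covariance estimate, but cannot follow curvature or multimodality.

Meyer and Xu [3] propose to compute the Mahalanobis distance in a reproducing kernel Hilbert space (RKHS) instead. They identify their score with a Gaussian process (GP) posterior variance and prove coverage rates that do not involve $d$. In experiments with $d\le10$, its advantage over the ellipsoid grows with the dimension. Their explanation is that the density part of the score follows the support of the residuals, while its kernel principal component part recovers the anisotropy. They do not analyze the volume. This leaves open what the region looks like in high dimension, and how much data it needs to outperform the ellipsoid.

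We answer the first question exactly and deduce a lower bound for the second. The limiting regions form a one-parameter family of ellipsoids that joins the Euclidean ball to the Mahalanobis ellipsoid. More data moves the region along this family at a doubly logarithmic pace.

We make three contributions. (1) We find the pointwise asymptotics of the RBF posterior variance when $\log T=d^{b+o(1)}$ and the squared lengthscale is $d^{a+o(1)}$. For $a>1-b$ it is a power of $x^\top\Sigma^{s-1}x$, with $s=(1-b)/a$ (Theorem 3.5). (2) We compute the volume exponent of the conformal region on both sides of the line $a=1-b$ (Theorem 3.4). Data-dependent hyperparameters are allowed, including those of [3]. (3) For polynomial sample sizes between consecutive powers of $d$, we show that the volume exponent is at least that of the Euclidean ball (Theorem 3.6).

## 2 Background

**The score.** Let $\varepsilon_1,\dots,\varepsilon_T$ be i.i.d. residuals forming the fit fold. Let $k(x,y)=\exp(-|x-y|^2/2\ell^2)$, with RKHS $\mathcal H$, feature map $\phi$ and Gram matrix $K$. A tilde denotes centering by the empirical mean of the features. The MKS with regularization $\gamma$ is
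$$\hat e(x)=\tilde k(x,x)-\tilde{\mathbf k}_*(x)^\top(\tilde K+\gamma I)^{-1}\tilde{\mathbf k}_*(x),$$
where $\gamma=0$ is understood as a limit. The region in residual space is $\hat C=\{\hat e\le\hat q\}$. Here $\hat q$ is the $\lceil(1-\alpha)(T_{\rm cal}+1)\rceil$-th smallest score on an independent quantile fold. Throughout, $\alpha\in(0,1)$ is fixed and $T_{\rm cal}\to\infty$.

We write $\hat\gamma$ for a fixed percentile, strictly between 0 and 100, of the eigenvalues of $\tilde K$. Since $\operatorname{tr}\tilde K\le T$, it is bounded. The *default tuning* of [3] takes $\gamma$ to be the 90th percentile and $\ell$ to be half the median pairwise distance.

**Efficiency.** In fixed dimension, the excess volume of density-based conformal regions is well understood [4, 5]. In growing dimension one compares $d$-th roots of volumes, as in [6]. We use the *volume radius* $\operatorname{vr}(A)$, the radius of the ball with the same volume as $A$. A constant ratio of volume radii is an exponential ratio of volumes.

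**Kernel methods in high dimension.** For $T\asymp d$, smooth kernel matrices behave like linear ones [7]. For $d^p\ll T\ll d^{p+1}$, kernel regression fits a polynomial of degree $p$, and the higher degrees act as an additional ridge [8, 9]. Related barriers hold for general rotation-invariant kernels [10]. This mechanism underlies our Theorem 3.6. In our main regime the degree grows as a power of $d$, and the spectra of different degrees overlap. A volume computation also requires control of the score at points that are exponentially unlikely under the residual law.

**Leverage scores and density estimates.** Pauwels, Bach and Vert [11] relate population leverage scores to the density for Sobolev kernels in fixed dimension. We use their variational viewpoint. Karvonen and Oates [12] study the conditional variance of the Gaussian kernel in fixed dimension. Biroli and Mézard [13] analyze kernel density estimates with exponentially many samples, and find a small-bandwidth phase dominated by a few points. Theorem 3.4(ii) is of the same nature. Bounding spectral sums by powers of the eigenvalues is a standard device for tensor product problems [14]. We know of no earlier occurrence of the form $x^\top\Sigma^{s-1}x$ as the limit of a kernel score.

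## 3 The Fractional Mahalanobis Law

**Assumption 3.1 (Independent Blocks).** After a rigid motion of $\mathbb R^d$, the residual is $\varepsilon=(\varepsilon^1,\dots,\varepsilon^n)$ with independent centered blocks. For a constant $B\ge1$ that does not depend on $d$:

- each block has dimension at most $B$;
- $\mathbb E\exp(|\varepsilon^i|^{1/B})\le B$;
- the law of $\varepsilon^i$ is at least $1/B$ times Lebesgue measure on some ball of radius $1/B$.

The score is equivariant under rigid motions, so we work in these coordinates. The covariance $\Sigma=\operatorname{diag}(\Sigma_i)$ has eigenvalues $\omega_1,\dots,\omega_d$ bounded above and away from zero. The assumption covers every Gaussian law with such a spectrum. The blocks may also be skewed, curved or multimodal, and need not be identically distributed.

**Definition 3.2 (Fractional Ellipsoid).** For $s\in[0,1]$, let
$$E_s=\{x:\ x^\top\Sigma^{s-1}x\le\operatorname{tr}\Sigma^s\},\qquad r_s=\operatorname{vr}(E_s)=\big(\operatorname{tr}\Sigma^s\big)^{1/2}(\det\Sigma)^{(1-s)/2d}.$$

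The set $E_0$ is the population Mahalanobis ellipsoid, and $E_1$ is a Euclidean ball. The ratio $(r_s/r_0)^2$ is the arithmetic mean of the numbers $\omega_r^s$ divided by their geometric mean. In particular $r_s\ge r_0$.

It is convenient to shift the score by a constant, which does not change the region.

**Proposition 3.3 (Variational Form).** The function $v=\hat e+\gamma/T$ satisfies
$$v(x)=\min_{u_1+\dots+u_T=1}\Big\|\phi(x)-\sum_lu_l\phi(\varepsilon_l)\Big\|^2+\gamma|u|^2 .\tag{1}$$
For $\gamma>0$,
$$v(x)=\sup_{f\in\mathcal H,\ c\in\mathbb R}\ \frac{(f(x)+c)^2}{\|f\|^2+\gamma^{-1}\sum_l(f(\varepsilon_l)+c)^2}.\tag{2}$$

These are the classical formulas of ordinary kriging. A derivation is in Appendix A.1. From now on $d\to\infty$, and limits of random quantities are in probability.

**Theorem 3.4 (Volume Law).** Let Assumption 3.1 hold. Fix $b\in(0,1)$, $a\in\mathbb R$ and $c_0>0$, and suppose that
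$$\log T=d^{\,b+o(1)},\qquad \ell^2=d^{\,a+o(1)},\qquad 0\le\gamma\le T^{1-c_0}.$$
The parameters $\ell$ and $\gamma$ may depend on the data in any way.

(i) If $a>1-b$, put $s=(1-b)/a$. Then $\operatorname{vr}(\hat C)\ge(1-o(1))\,r_s$. If also $\gamma\ge\min(1,\hat\gamma)$, then
$$\operatorname{vr}(\hat C)=(1+o(1))\,r_s .$$

(ii) If $a<1-b$, then $\operatorname{vr}(\hat C)=(1+o(1))\sqrt2\,r_1$.

Part (i) rests on a description of the score itself. Put
$$t=\ell^{-2},\qquad q(x)=x^\top\Sigma^{s-1}x,\qquad Q_0=\operatorname{tr}\Sigma^s,\qquad N_j(Q)=(eQ/j)^j.$$
The *effective degree* $m$ is the largest integer $m\le Q_0$ such that
$$N_m(Q_0)\le T\qquad\text{and}\qquad t^m\ge\gamma/T .\tag{3}$$
Under the hypotheses of part (i), $m\asymp\log T/\log d$. Let $R=(\log d)^{2B}$ and $D=\{x:\max_i|x^i|\le R\}$.

**Theorem 3.5 (Pointwise Law).** Assume the hypotheses of Theorem 3.4(i), with $\gamma\ge\min(1,\hat\gamma)$. For fixed $0<c_1<c_2$, uniformly over $x\in D$ with $c_1d\le|x|^2\le c_2d$,
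$$v(x)^{1/m}=(1+o(1))\,\frac{e}{m\ell^2}\;x^\top\Sigma^{s-1}x .$$
The same holds for the GP posterior variance with the uncentered kernel and noise variance $\gamma$.

**Theorem 3.6 (Polynomial Sample Sizes).** Let Assumption 3.1 hold, and let $d^p\ll T\ll d^{p+1}$ for a fixed integer $p\ge1$. Let $\gamma\ge0$ be bounded, and let $\ell$ be deterministic with $\operatorname{tr}\Sigma/\ell^2\to\tau\in(0,\infty)$. Then $\operatorname{vr}(\hat C)\ge(1-o(1))\,r_1$.

Theorem 3.4(ii) is proved in Appendix A.2, Theorems 3.4(i) and 3.5 in Appendix B, and Theorem 3.6 in Appendix C.

## 4 Geometric Structure and Consequences

### 4.1 Origin of the Exponent

We first give a heuristic, which the proofs do not use. A product of coordinates indexed by a set $J$ is an approximate eigenfunction of the kernel, with eigenvalue $\prod_{r\in J}t\omega_r$. The score is dominated by the products whose eigenvalue is near the effective ridge $t^m$.

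A product of high-variance coordinates can therefore afford a higher degree. The surplus is $\sum_{r\in J}\log\omega_r/\log(1/t)$. Each additional degree multiplies the number of products by about $d/m\approx t^{-s}$, so the product receives the weight $\prod_{r\in J}\omega_r^s$. This replaces the Mahalanobis form $\sum_r x_r^2/\omega_r$ by $\sum_r\omega_r^{s-1}x_r^2$.

### 4.2 Special Cases

**Default tuning.** The law of large numbers gives $\ell^2=(1+o(1))\operatorname{tr}\Sigma/2$. Hence $a=1$, $s=1-b$ and $q(x)=x^\top\Sigma^{-b}x$. Suppose that the empirical variance of the numbers $\log\omega_r$ stays bounded away from zero. Then so does $r_s/r_0-1$, and for every $b\in(0,1)$ there is $c>0$ such that
$$\operatorname{vol}(\hat C)\ge e^{cd}\operatorname{vol}(E_0)$$
with probability tending to one. By contrast, the Mahalanobis score attains the radius $(1+o(1))r_0$ as soon as the mean and covariance are estimated consistently.

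**Regularization.** The exponent does not involve $\gamma$. The percentile rule and the schedules $\gamma\asymp T^{1-\beta}$ in the theory of [3] give the same limit. The level $\alpha$ does not enter either.

**Whitening.** If $\Sigma=I$, then $r_s=r_0$ for all $s$. Whitening thus removes the loss in part (i), but yields no gain in the exponent, however far the blocks are from Gaussian. Widening the kernel has the same effect in the limit $a\to\infty$.

### 4.3 An Example

Stack $d/2$ independent copies of the curved noise in the synthetic experiment of [3]. Each copy is $(z_1,\,z_2+z_1^2/2-0.045)$, where $z_1,z_2$ are independent centered Gaussians with standard deviations $0.3$ and $0.1$. The eigenvalues of $\Sigma$ are $0.09$ and $0.01405$. The minimum-volume region has squared volume radius $(0.03+o(1))d$, by the asymptotic equipartition property. The theorems give the following limits.

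| Region | Volume radius divided by $r_0$ |
|---|---|
| Minimum-volume region | 0.92 |
| Mahalanobis ellipsoid | 1 |
| MKS, default tuning, $T=\exp(d^{1/2})$ | 1.05 |
| MKS, default tuning, $T=\exp(d^{1/4})$ | 1.12 |
| MKS, $\ell^2=\operatorname{tr}\Sigma/2$, $\gamma=\hat\gamma$, $T=d^{3/2}$ | at least 1.20 |
| MKS, $a<1-b$ | 1.71 |

## 5 Conclusion

For high-dimensional residuals with independent blocks, the RBF kernel score acts as a partially whitened Euclidean norm. Its coverage is free of the dimension, but its efficiency is not. This is consistent with the experiments of [3], where $\log T$ is comparable to $d$ or larger, outside the range of our theorems.

We do not treat the line $a=1-b$, the windows $T\asymp d^p$, or the case $b=1$. For $\gamma<\min(1,\hat\gamma)$ in Theorem 3.4(i), and in Theorem 3.6, we prove only the lower bound on the volume. Residuals with long-range dependence or low-dimensional support fall outside Assumption 3.1.

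## References

[1] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[2] C. Johnstone, B. Cox. Conformal uncertainty sets for robust optimization. COPA, 2021.

[3] L. Meyer, W. Xu. A kernel nonconformity score for multivariate conformal prediction. arXiv:2604.21595, 2026.

[4] J. Lei, J. Robins, L. Wasserman. Distribution-free prediction sets. *JASA*, 2013.

[5] I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

[6] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. COLT, 2025.

[7] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.

[8] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[9] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.

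[10] K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. ICML, 2021.

[11] E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. NeurIPS, 2018.

[12] T. Karvonen, C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[13] G. Biroli, M. Mézard. Kernel density estimators in large dimensions. Preprint, 2024.

[14] G. Fasshauer, F. Hickernell, H. Woźniakowski. On dimension-independent rates of convergence for function approximation with Gaussian kernels. *SIAM J. Numer. Anal.*, 2012.

[15] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.

[16] N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.

[17] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 2006.

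## A Derivations and Proofs

Constants $c,C$ do not depend on $d$ and may change from line to line. "With high probability" means with probability tending to one.

### A.1 Derivation of Proposition 3.3 (Variational Form)

The score $\hat e(x)$ is the minimum over $z\in\mathbb R^T$ of $\|\tilde\phi(x)-\sum_lz_l\tilde\phi(\varepsilon_l)\|^2+\gamma|z|^2$. We may take $\sum_l z_l=0$. Substituting $u_l=z_l+1/T$ gives (1).

For feasible $u$,
$$f(x)+c=\Big\langle f,\ \phi(x)-\sum_lu_l\phi(\varepsilon_l)\Big\rangle+\sum_lu_l(f(\varepsilon_l)+c).$$
By Cauchy–Schwarz, the quotient in (2) is at most $v(x)$. For the optimal $u$, take $f=\phi(x)-\sum_lu_l\phi(\varepsilon_l)$. The Lagrange condition gives a constant $c$ with $f(\varepsilon_l)+c=\gamma u_l$ for all $l$, and then equality holds. ∎

### A.2 Proof of Theorem 3.4(ii) (Narrow Kernels)

Here $\ell^2\log T=o(d)$. For independent residuals, $|\varepsilon-\varepsilon'|^2$ is a sum of independent nonnegative variables with bounded second moments. Hence
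$$\mathbb P\big(|\varepsilon-\varepsilon'|^2\le2\operatorname{tr}\Sigma-\delta d\big)\le e^{-c\delta^2d}.\tag{4}$$
With high probability, the off-diagonal row sums of $K$ are therefore at most $Te^{-cd/\ell^2}=o(1)$.

Let $M=K+\gamma I$ and $u^0=M^{-1}\mathbf 1/(\mathbf 1^\top M^{-1}\mathbf 1)$. Then $M\succeq I/2$, and every entry of $u^0$ is at least $1/(2T)$. Let $\mathbf k_*=(k(x,\varepsilon_l))_l$. Writing $u=u^0+z$ in (1) gives
$$v(x)=v_\infty-2u^0\cdot\mathbf k_*-\max_{z\perp\mathbf 1}\big(2z\cdot\mathbf k_*-z^\top Mz\big),$$
where $v_\infty$ does not depend on $x$. The maximum lies in $[0,2|\mathbf k_*|^2]$. Thus $v_\infty-v(x)$ lies between $T^{-1}\max_lk(x,\varepsilon_l)$ and $4T\max_lk(x,\varepsilon_l)$. Uniformly in $x\in\mathbb R^d$,
$$-2\ell^2\log\big(v_\infty-v(x)\big)=\min_l|x-\varepsilon_l|^2+o(d).$$

The left side is increasing in $v(x)$. At a fresh residual, the right side is $(2+o(1))\operatorname{tr}\Sigma$, by (4) and the law of large numbers. So $\hat C$ contains one ball, and is contained in $T$ balls, of radius $(1+o(1))\sqrt{2\operatorname{tr}\Sigma}$. Finally, $T^{1/d}\to1$. ∎

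## B Theoretical Analysis

We place the RBF kernel between two product kernels with explicit eigenfunctions. The larger one bounds the score from above and the smaller one bounds it from below. The two bounds agree up to a factor $e^{o(m)}$.

### B.1 Conventions and Auxiliary Results

Assume the hypotheses of Theorem 3.4(i), so that $0<s<1$ and $td=o(m)$. Write $q=\sum_iq_i$ with $q_i(x)=(x^i)^\top\Sigma_i^{s-1}x^i$. Put
$$h=R^3,\qquad\bar q=\sum_i\min(q_i,h).$$
For large $d$ we have $\bar q=q$ on $D$. Call $x$ *typical* if $x\in D$ and $|q(x)/Q_0-1|\le1/\log d$. A residual is typical with high probability, since $\mathbb P(|\varepsilon^i|>R)\le Be^{-\log^2d}$ and $\operatorname{Var}q(\varepsilon)=O(d)$.

The letter $j$ denotes an integer of order $\log T/\log d$, and $\lambda=t^j$. The letter $Q$ denotes a number of order $d$. All estimates are uniform over such $j$ and $Q$. Given them, define $\rho$ and $\sigma$ by
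$$\rho=t^\sigma=j/Q.\qquad\text{Then}\quad\sigma\to s,\qquad\lambda^{-\sigma}=(Q/j)^j,\qquad\rho=d^{\,b-1+o(1)}.\tag{5}$$

Let $\Delta=\lceil\delta m/\log d\rceil$, with $\delta>0$ fixed. Since $\partial_j\log N_j(Q)=\log(Q/j)$,
$$N_{m\pm\Delta}(Q)=N_m(Q)\,e^{\pm(1-b+o(1))\delta m},\qquad t^{\pm\Delta}=e^{\mp(a+o(1))\delta m}.\tag{6}$$
If a bound holds with high probability with an error factor $e^{C\delta m}$ for each $\delta>0$, we write that factor as $e^{o(m)}$.

*Data-dependent tuning.* In the comparison kernels, we round $t$ to a power of $1+1/d$, upward in Section B.2 and downward in Section B.3. The comparison inequalities (7) and (10) remain true, and $t^j$ changes by a factor $1+o(1)$. At most $d^3$ pairs $(t,j)$ then occur. Each event below that depends on the pair fails with probability at most $\exp(-d^c)$. By a union bound, we may treat $t$ and $j$ as deterministic.

**Lemma B.1 (Covariance Concentration [15, Lemma 1]).** Let $Y_1,\dots,Y_T$ be i.i.d. vectors with $|Y_1|^2\le L$ and $\mathbb EY_1\otimes Y_1\preceq I$. For $r\ge0$,
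$$\mathbb P\Big(\Big\|\frac1T\sum_lY_l\otimes Y_l-\mathbb EY_1\otimes Y_1\Big\|_{\rm op}>r\Big)\le4T^2\exp\Big(-\frac{Tr^2}{16L+8Lr}\Big).$$

The bound is free of the dimension, so it extends to separable Hilbert spaces by projection.

We write $k_1\preceq k_2$ if $k_2-k_1$ is positive semidefinite, and use three standard facts [16].

- Products of positive semidefinite kernels preserve this order.
- If $k_1\preceq k_2$, then $\|f\|_{k_2}\le\|f\|_{k_1}$.
- For any two kernels, $\|f_1f_2\|_{k_1k_2}\le\|f_1\|_{k_1}\|f_2\|_{k_2}$.

### B.2 Upper Bound on the Score

**Lemma B.2 (Upper Bound).** With high probability, every $x\in D$ with $q(x)\le Q$ satisfies $v(x)\le t^mN_m(Q)e^{o(m)}$.

*Proof.* Take $j=m-\Delta$. Let $P'$ be the law of $\varepsilon$ conditioned on $D$, with expectation $\mathbb E'$. It is a product law. Its block means are $O(d^{-10})$, and its block covariances are $\Sigma_i'=\Sigma_i+O(d^{-10})$.

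**A larger kernel.** Fix a block and drop its superscript. Let $\bar x$ denote $x$ minus the block mean under $P'$. Let $\Pi_r(x,y)$ be the projection kernel onto the orthogonal polynomials of degree exactly $r$ for this block of $P'$. For $r\ge1$ and $|x|\le R$,
$$\Pi_r(x,x)\le(CR^2)^r.$$
Indeed, expand a polynomial $g$ of degree at most $r$ in Legendre polynomials on a cube inside the ball of Assumption 3.1. This gives $g(x)^2\le(CR^2)^r\,\mathbb E'g^2$.

The block kernel $k_i$ has the feature map $\exp(\mathrm i\sqrt t\,G\cdot\bar x)$, where $G$ is standard Gaussian. The Taylor terms of orders $0$ and $1$ together have kernel $1+t\,\bar x\cdot\bar y$. For $|x|\le R$, the term of order $r$ has squared norm
$$t^r|\bar x|^{2r}\frac{(2r-1)!!}{(r!)^2}\le(4tR^2)^r.$$
Its kernel is a polynomial kernel of degree $r$ with trace at most $(4tR^2)^r$ in $L^2(P')$. It is therefore $\preceq(4tR^2)^r(\Pi_0+\dots+\Pi_r)$.

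Apply the inequality
$$\Big|A+\sum_{r\ge2}A_r\Big|^2\le(1+\theta)\Big(|A|^2+\theta^{-1}\sum_{r\ge2}2^r|A_r|^2\Big)$$
with $\theta=t^{(1+s)/2}$, and put $\eta=2\theta^{-1}(8tR^2)^2$. On the ball of radius $R$ we obtain $k_i\preceq(1+\theta)(1+\eta)k_i^+$, where
$$k_i^+=1+\big(t\,\bar x\cdot\bar y+\eta\Pi_1\big)+\eta\sum_{r\ge2}(8tR^2)^{r-2}\,\Pi_r.$$
Since $s<(1+s)/2<1$, we have $\eta\le td^{-c}$ and $d(\theta+\eta)=o(m)$. Taking products over the blocks,
$$k\preceq e^{o(m)}k^+\quad\text{on }D,\qquad k^+(x,y)=\prod_ik_i^+(x^i,y^i)=\sum_\beta\mu_\beta\,p_\beta(x)p_\beta(y).\tag{7}$$
Here the $p_\beta$ are orthonormal product polynomials in $L^2(P')$, with $p_0=1$ and $\mu_0=1$.

**Its leverage.** Define $y_0(x)=1$, and $y_\beta(x)=\sqrt{\mu_\beta/(\mu_\beta+\lambda)}\;p_\beta(x)$ for $\beta\neq0$. Since $\min(1,u)\le u^\sigma$,
$$|y(x)|^2\le\lambda^{-\sigma}\sum_\beta\mu_\beta^\sigma\,p_\beta(x)^2.$$
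The sum factors over the blocks. For $x\in D$, factor $i$ is at most
$$1+\bar x^\top\Sigma_i'^{-1}(t\Sigma_i'+\eta I)^\sigma\bar x+\eta^\sigma\sum_{r\ge2}(8tR^2)^{\sigma(r-2)}(CR^2)^r=1+(1+o(1))\rho\,q_i(x)+o(\rho).$$
By (5), it follows that
$$|y(x)|^2\le N_j(Q)e^{o(m)}\qquad\text{if }x\in D\text{ and }q(x)\le Q.\tag{8}$$
The same computation gives $|y|^2\le\exp(d^{\,b+o(1)})$ on all of $D$.

**Sampling.** Let $Y=y(\varepsilon)$ if $\varepsilon$ is typical, and $Y=0$ otherwise. Then $\mathbb EY\otimes Y\preceq\mathbb E'y\otimes y\preceq I$. By Hoeffding's inequality, the atypical set has $P'$-probability at most $2\exp(-cd/(R^4\log^2d))$. Together with the bound on $|y|^2$ on $D$, this gives
$$\|\mathbb E'y\otimes y-\mathbb EY\otimes Y\|_{\rm op}=o(1).$$
By (3), (6) and (8), $|Y|^2\le Te^{-c\delta m}$. Lemma B.1 now gives, with high probability,
$$\frac1T\sum_lY_l\otimes Y_l\succeq\mathbb E'y\otimes y-\tfrac12I.\tag{9}$$

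**Combining.** By (1), $v$ increases with $\gamma$. Since $\gamma\le T\lambda$, we may assume $\gamma=T\lambda$. Let $g=f+c$ with $f\in\mathcal H$. By (7), $g=\sum_\beta g_\beta p_\beta$ on $D$, with $\sum_{\beta\ne0}g_\beta^2/\mu_\beta\le e^{o(m)}\|f\|^2$. Hence $g=\langle\xi,y\rangle$ on $D$ for a vector $\xi$ satisfying
$$|\xi|^2=\mathbb E'g^2+\lambda\sum_{\beta\ne0}\frac{g_\beta^2}{\mu_\beta}\le\frac1T\sum_lg(\varepsilon_l)^2+\frac{|\xi|^2}2+\lambda e^{o(m)}\|f\|^2,$$
where we used (9). The quotient in (2) is therefore at most $2\lambda e^{o(m)}|y(x)|^2$. By (6) and (8), this is at most $t^mN_m(Q)e^{C\delta m}$. ∎

### B.3 Lower Bound on the Score

Rotate each block so that $\Sigma=\operatorname{diag}(\omega_r)$. Let $J$ range over the sets of coordinates that contain at most one coordinate from each block. Put
$$\psi_J(x)=\prod_{r\in J}\frac{x_r}{\sqrt{\omega_r}},\qquad\mu_J=\prod_{r\in J}t\omega_r,\qquad w(x)=e^{-|x|^2/2\ell^2}.$$
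The $\psi_J$ are orthonormal under the residual law. Before $t$ is rounded, the functions $w\sqrt{\mu_J}\,\psi_J$ belong to the standard orthonormal basis of $\mathcal H$ [17]. Thus, for $g=\sum_Jg_J\psi_J$,
$$\|wg\|^2\le\sum_Jg_J^2/\mu_J.\tag{10}$$
Define
$$z_J(x)=\sqrt{\frac{\mu_J}{\mu_J+\lambda}}\;\psi_J(x),\qquad\Lambda(x)=|z(x)|^2,\qquad|g|_\lambda^2=\sum_Jg_J^2\Big(1+\frac\lambda{\mu_J}\Big).$$
Then $\mathbb Ez(\varepsilon)\otimes z(\varepsilon)\preceq I$ and $\Lambda(x)=\sup_gg(x)^2/|g|_\lambda^2$. Note also that $w(x)=e^{-o(m)}$ whenever $q(x)=O(d)$.

**Lemma B.3 (Multilinear Leverage).** If $q(x)=Q$ and $\max_iq_i(x)\le h$, then $\Lambda(x)\ge N_j(Q)e^{-o(m)}$.

*Proof.* Since $\min(1,u)\ge u^\sigma e^{-|\log u|}$,
$$\Lambda(x)\ge\frac{\lambda^{-\sigma}}2\sum_Je^{-|\log(\mu_J/\lambda)|}\prod_{r\in J}\rho\,\omega_r^{\sigma-1}x_r^2.$$
Write $\rho\,\omega_r^{\sigma-1}x_r^2=Z\pi_r$, where $\pi$ is a probability vector. By (5), $Z=(1+o(1))j$. Put
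$$H=-\sum_r\pi_r\log(t\omega_r)=\log(1/t)+O(1),\qquad j'=\lfloor\log(1/\lambda)/H\rfloor=(1+o(1))j.$$

Draw $j'$ coordinates independently from $\pi$. Each block has $\pi$-mass at most $Ch/d$. So the draws fall in distinct blocks with probability at least $(1-Cj'h/d)^{j'}=e^{-o(m)}$.

The sum of $\log(t\omega_r)$ over the draws has mean within $H=o(m)$ of $\log\lambda$. By Hoeffding's inequality, it is within $\delta m$ of $\log\lambda$ except with probability $2e^{-c\delta^2m}$. Both events therefore occur together with probability $e^{-o(m)}$.

Each set $J$ of size $j'$ arises from $j'!$ ordered draws, so
$$\Lambda(x)\ge\lambda^{-\sigma}\,\frac{Z^{j'}}{j'!}\,e^{-\delta m-o(m)}=(Q/j)^j\,e^{\,j-\delta m-o(m)}.\qquad∎$$

**Lemma B.4 (Global Lower Bound).** Suppose that $\gamma\ge Tt^me^{-o(m)}$. With high probability, every $x\in\mathbb R^d$ with $\bar q(x)\ge Q$ satisfies $v(x)\ge t^mN_m(Q)e^{-o(m)}$.

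*Proof.* Take $j=m$.

**Sampling.** Use (5) with $Q=Q_0$. As before,
$$\Lambda(x)\le(Q_0/m)^m\prod_i\big(1+\rho'q_i(x)\big),\qquad\rho'=(1+o(1))\,m/Q_0.$$
Let $\nu=\lceil\log^2d\rceil$. Assumption 3.1 gives $\mathbb Eq_i^r\le(C\nu^{2B})^r$ for $1\le r\le\nu$. Since $\rho'\le d^{-c}$, the binomial expansion yields
$$\mathbb E(1+\rho'q_i)^\nu\le1+\nu\rho'\big(\mathbb Eq_i+o(1)\big).$$
Hence $\|\Lambda\|_{L^\nu}\le N_m(Q_0)e^{o(m)}\le Te^{o(m)}$.

By Markov's inequality, $\Lambda(\varepsilon)$ exceeds $e^{m/\sqrt{\log d}}\|\Lambda\|_{L^\nu}$ with probability at most $\exp(-m\log^{3/2}d)\le T^{-2}$. So, except with probability $1/T$, every fit point satisfies $\Lambda\le L$, for a deterministic $L=Te^{o(m)}$.

Apply Lemma B.1 to $z\,\mathbf 1\{\Lambda\le L\}$ with $r=100(1+L/T)\log T=e^{o(m)}$. With probability at least $1-2/T$,
$$\frac1T\sum_lg(\varepsilon_l)^2\le e^{o(m)}|g|_\lambda^2\qquad\text{for all }g=\sum_Jg_J\psi_J.\tag{11}$$

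**A test function.** Let $\bar q(x)\ge Q$. Choose a matrix $A$ that multiplies each block by a number in $[0,1]$, such that $q(Ax)=Q$ and $\max_iq_i(Ax)\le h$. With $A'=(I-A^2)^{1/2}$, the kernel factors as
$$k(y,y')=k(Ay,Ay')\,k(A'y,A'y').$$
For $g=\sum_Jg_J\psi_J$, put
$$f(y)=w(Ay)\,g(Ay)\,k(A'x,A'y).$$
The factorization and (10) give $\|f\|^2\le\lambda^{-1}|g|_\lambda^2$. Moreover $f(x)=w(Ax)g(Ax)$ and $|f(y)|\le|g(Ay)|$.

The coefficients of $g(A\,\cdot)$ are no larger in modulus than those of $g$. So (11) and the hypothesis on $\gamma$ give
$$\gamma^{-1}\sum_lf(\varepsilon_l)^2\le\lambda^{-1}e^{o(m)}|g|_\lambda^2.$$
Use (2) with $c=0$ and optimize over $g$. This yields $v(x)\ge\lambda e^{-o(m)}\Lambda(Ax)$, and Lemma B.3 finishes the proof. ∎

The next lemma treats the case where the first constraint in (3) determines $m$.

**Lemma B.5 (Self-Induced Regularization).** Suppose that $N_{m+1}(Q_0)>T$. With high probability, a fresh residual satisfies $v(\varepsilon)\ge Tt^me^{-o(m)}$, and $\min(1,\hat\gamma)\ge Tt^me^{-o(m)}$.

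*Proof.* Take $j=m+\Delta$, so that $N_j(Q_0)\ge Te^{c\delta m}$. Let $v_0(x)$ be the squared distance from $\phi(x)$ to the span of the fit features. By (1), $v\ge v_0$.

By (10), the map $\phi(x)\mapsto\sqrt\lambda\,w(x)z(x)$ extends to a linear contraction. If $\Pi$ is the projection onto the span of the vectors $z(\varepsilon_l)$, then
$$v_0(x)\ge\lambda w(x)^2\big(\Lambda(x)-|\Pi z(x)|^2\big).$$
For a fresh residual, $\mathbb E|\Pi z(\varepsilon)|^2\le T$. So $|\Pi z(\varepsilon)|^2\le Te^{c\delta m/2}$ except with probability $e^{-c\delta m/2}$. If $\varepsilon$ is typical, Lemma B.3 gives $\Lambda(\varepsilon)\ge Te^{c\delta m-o(m)}$. By (6), $v_0(\varepsilon)\ge Tt^me^{-C\delta m}$ with high probability.

Now put $\gamma_0=Tt^me^{-2C\delta m}$. By the Schur complement formula,
$$\big[K(K+\gamma_0I)^{-1}\big]_{ll}=\frac{v_l}{v_l+\gamma_0},$$
where $v_l$ is the posterior variance at $\varepsilon_l$ given the other fit points, with noise variance $\gamma_0$. The preceding bound applies to each $v_l$. By Markov's inequality, all but $o(T)$ of these diagonal entries are $1-o(1)$. The trace is therefore $T-o(T)$.

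Each eigenvalue of $K$ contributes at most $1$ to the trace, and at most $1/2$ if it is below $\gamma_0$. So only $o(T)$ eigenvalues are below $\gamma_0$. By interlacing, the same holds for $\tilde K$, and thus $\hat\gamma\ge\gamma_0$. Finally, $Tt^m\le t^mN_{m+1}(Q_0)\to0$, because $td=o(m)$. ∎

### B.4 Proof of Theorem 3.5 (Pointwise Law)

By the maximality of $m$ in (3), either $\gamma>Tt^{m+1}$ or $N_{m+1}(Q_0)>T$. In the first case $\gamma\ge Tt^me^{-o(m)}$. In the second case the same bound follows from Lemma B.5 and $\gamma\ge\min(1,\hat\gamma)$. Now apply Lemmas B.2 and B.4 with $Q=q(x)$.

The uncentered posterior variance is given by (2) with $c=0$. It is at most $v$, and the proof of Lemma B.4 used only $c=0$. So it satisfies both bounds. ∎

### B.5 Proof of Theorem 3.4(i) (Volume Law)

**The threshold.** For every $\gamma\in[0,T^{1-c_0}]$, a fresh residual satisfies
$$v(\varepsilon)=t^mN_m(Q_0)e^{o(m)}$$
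with high probability. The upper bound is Lemma B.2. The lower bound is Lemma B.4 if $\gamma>Tt^{m+1}$, and Lemma B.5 otherwise. By Markov's inequality, the estimate holds for all but a vanishing fraction of the quantile fold. It therefore holds for the threshold $\hat v=\hat q+\gamma/T$.

**Lower bound on the volume.** Fix $\delta\in(0,1)$. By Lemma B.2, with high probability
$$\hat C\supset D\cap\{q\le(1-\delta)Q_0\}.$$
A uniform point of the ellipsoid $\{q\le(1-\delta)Q_0\}$ has sub-Gaussian coordinates with bounded constants. It thus lies in $D$ with high probability. Hence $\operatorname{vr}(\hat C)\ge(\sqrt{1-\delta}-o(1))\,r_s$.

**Upper bound on the volume.** Let $\gamma\ge\min(1,\hat\gamma)$ and $Q=(1+\delta)Q_0$. As in Section B.4, Lemma B.4 applies, and it gives $\hat C\subset\{\bar q\le Q\}$.

The region is also bounded. With high probability, all fit points have norm at most $d^{B+1}$, and $\gamma\ge e^{-d}$. For a large constant $C$, every $x$ with $|x|\ge d^C$ therefore satisfies $\sum_lk(x,\varepsilon_l)^2\le\gamma$. Taking $f=k(x,\cdot)$ and $c=0$ in (2) gives $v(x)\ge1/2$. On the other hand, $\hat v=(etQ_0/m)^me^{o(m)}\to0$.

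With $\vartheta=d/(2Q)$, it follows that
$$\operatorname{vol}(\hat C)\le e^{\vartheta Q}\prod_i\int_{|x^i|\le d^C}e^{-\vartheta\min(q_i,h)}\,dx^i.$$
Since $h\gg\log d$, each integral is at most $(1+o(1))\int e^{-\vartheta q_i}\,dx^i$. Therefore
$$\operatorname{vol}(\hat C)\le e^{o(d)}\,(2\pi eQ/d)^{d/2}\,(\det\Sigma)^{(1-s)/2}.$$
The unit ball has volume $(2\pi e/d)^{d/2}e^{o(d)}$, so $\operatorname{vr}(\hat C)\le(\sqrt{1+\delta}+o(1))\,r_s$. Let $\delta\to0$. ∎

## C Proof of Theorem 3.6 (Polynomial Sample Sizes)

With high probability, $D$ contains the whole fit fold and all but a vanishing fraction of the quantile fold. We may therefore condition on $D$ and recenter. The blocks are then bounded by $2R$, and their moments of each fixed order remain bounded. Here $t\asymp1/d$, and $t$ is not rounded. Let
$$F(u)=e^{-u}\sum_{r>p}\frac{u^r}{r!},$$
which is strictly increasing on $[0,\infty)$.

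**The threshold.** With $\psi_J,\mu_J,w$ as in Section B.3, let $z=(\sqrt{\mu_J}\,\psi_J)_{|J|>p}$. Let $\Pi$ be the projection onto the span of the vectors $z(\varepsilon_l)$. As in Lemma B.5,
$$v\ge w^2\big(|z|^2-|\Pi z|^2\big).$$
For a fresh residual, $\mathbb E|\Pi z(\varepsilon)|^2\le T(Ct)^{p+1}\to0$.

The quantity $|z(\varepsilon)|^2$ is the sum of the elementary symmetric polynomials of degree above $p$ in the numbers $t|\varepsilon^i|^2$. These numbers are uniformly small and their sum tends to $\tau$. Hence $w(\varepsilon)^2|z(\varepsilon)|^2\to F(\tau)$, and $\hat v\ge F(\tau)-o(1)$.

**Weights for a test point.** Fix $x\in D$ with $|x|^2\le\operatorname{tr}\Sigma$. All estimates below are uniform in $x$. Write $\phi=w\,\chi$ with $\chi=\bigotimes_i\chi_i$ and $\chi_i(y)=\big(t^{r/2}(y^i)^{\otimes r}/\sqrt{r!}\big)_{r\ge0}$. For $\zeta\in\mathbb C$, put
$$G_\zeta(y)=w(y)^{-1}\prod_i\big(1+\zeta\,(x^i)^\top\Sigma_i^{-1}y^i\big).$$

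Let $|\zeta|=1$. Both $\mathbb E[G_\zeta\phi]$ and $\chi(\zeta x)$ are tensor products over the blocks. Their $i$-th factors agree in degrees $0$ and $1$, and the remaining parts have norm $O(tR^C)$. Their squared norms and their inner product are thus all of the form
$$\prod_i\big(1+t|x^i|^2+O(t^2R^C)\big)=e^{t|x|^2}+o(1).$$
Hence $\|\mathbb E[G_\zeta\phi]-\chi(\zeta x)\|\to0$. Computing block by block also gives
$$|\mathbb EG_\zeta|\le\prod_i\big(1+Ct(1+|x^i|)\big)\le C\qquad(|\zeta|=1),$$
$$\mathbb E|G_\zeta|^2\le\prod_i\big(1+C(1+|x^i|^2)/d\big)\le C\qquad(|\zeta|^2=1/d).$$

Let $g_0$ be $w(x)$ times the sum of the coefficients of $\zeta^0,\dots,\zeta^p$ in $G_\zeta$. Cauchy's formula gives
$$\|\phi(x)-\mathbb E[g_0\phi]\|^2=F(t|x|^2)+o(1),\qquad\mathbb Eg_0=O(1),\qquad\mathbb Eg_0^2=O(d^p).$$

**The constraint in (1).** Let $\kappa_i$ be $|y^i|^2$ minus its $L^2$ projection onto the affine functions of $y^i$. Assumption 3.1 gives $\mathbb E\kappa_i^2\ge c$. Put $g_1=w^{-1}\sum_i\kappa_i$. We have
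$$\mathbb E\big[\kappa_ie^{t|\varepsilon^i|^2/2}\big]=\tfrac t2\,\mathbb E\kappa_i^2+O(t^2),\qquad\mathbb E\big[\kappa_ie^{t|\varepsilon^i|^2}\big]=O(t).$$
By independence, $\mathbb Eg_1\ge c$ and $\mathbb Eg_1^2=O(d)$.

The vector $\mathbb E[\kappa_i\chi_i]$ vanishes in degrees $0$ and $1$ and has norm $O(t)$. The part of $\mathbb E\chi_i$ in positive degrees also has norm $O(t)$. Therefore
$$\|\mathbb E[g_1\phi]\|^2=O(dt^2+d^2t^4)\to0.$$
Adding a bounded multiple of $g_1$ to $g_0$ gives a function $g$ with
$$\mathbb Eg=1,\qquad\mathbb Eg^2=O(d^p)=o(T),\qquad\|\phi(x)-\mathbb E[g\phi]\|^2=F(t|x|^2)+o(1).$$

**Combining.** Let $\bar g$ be the mean of $g$ on the fit fold, and use $u_l=(g(\varepsilon_l)+1-\bar g)/T$ in (1). These weights sum to one. Both $|u|^2$ and $\|\sum_lu_l\phi(\varepsilon_l)-\mathbb E[g\phi]\|^2$ have expectation $O(\mathbb Eg^2/T)=o(1)$. Since $\gamma$ is bounded, $v(x)\le F(t|x|^2)+o(1)$ in probability.

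Consequently $\mathbb P(x\in\hat C)\to1$, uniformly over $x\in D$ with $|x|^2\le(1-\delta)\operatorname{tr}\Sigma$. The set $D$ contains all but a vanishing fraction of this ball. By Fubini's theorem and Markov's inequality, so does $\hat C$, with high probability. Let $\delta\to0$. ∎
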